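# Linear Label Ranking from Incomplete Rankings with Bounded Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear sorting function ranks $k$ labels by the coordinates of $W^\star x$, where $x\in\mathbb R^d$ is a feature vector. Fotakis, Kalavasis, Kontonis and Tzamos learned such functions efficiently from complete rankings in which each pair is inverted with probability at most $\eta<1/2$. We study examples that rank only $s$ of the labels, including single comparisons ($s=2$). Learning every pair separately then costs $\widetilde O(dk^2/(s^2\epsilon))$ examples. We show that the quadratic dependence on $k$ is unnecessary.

Assume that $x$ is isotropic log-concave, that the ranked subset is independent of $x$, and that $\eta$ is fixed. For any unknown distribution of subsets, we give a polynomial-time improper learner that reaches Kendall's Tau error $\epsilon$ on a fresh subset from $\widetilde O(dk/(s\epsilon^2))$ examples. For uniformly random subsets, $\widetilde O(dk/(s\epsilon)+k/(s\epsilon^3))$ examples suffice. We also prove a lower bound of $\Omega(dk/(s\epsilon))$ for Gaussian features, so the second bound is optimal up to logarithms when $d\ge\epsilon^{-2}$. The rows of $W^\star$ need only be distinct, and the errors within a ranking may be arbitrarily correlated.

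## 1 Introduction

### 1.1 Background and Motivation

In label ranking, the learner predicts an ordering of $k$ labels from a feature vector. The basic hypothesis class consists of the linear sorting functions (LSFs) $\sigma_W(x)=\operatorname{argsort}(Wx)$, with $W\in\mathbb R^{k\times d}$ [HPRZ03]. Fotakis, Kalavasis, Kontonis and Tzamos [FKKT22] proved that, under bounded noise and Gaussian or isotropic log-concave features, $\widetilde O(d\log k/\epsilon)$ examples suffice to learn an LSF efficiently in Kendall's Tau distance.

Each of their examples orders all $k$ labels. Preference data rarely has this form when $k$ is large. A customer sees a few products, and a user compares the answers of two language models to one prompt. Some pairs are shown often and others are never shown. We therefore keep the noise condition of [FKKT22] and drop completeness.

**Definition 1** (Noisy Incomplete Ranking Distribution). *Let $d\ge2$, $2\le s\le k$ and $\eta\in[0,1/2)$. Let $W^\star\in\mathbb R^{k\times d}$ have distinct rows. A **design** $\mathcal Q$ is a distribution over the $s$-element subsets of $[k]$. An example is a triple $(x,S,\pi)$ such that:*

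1. *$x$ has an isotropic log-concave distribution on $\mathbb R^d$ (mean zero, identity covariance).*
2. *$S\sim\mathcal Q$ is independent of $x$.*
3. *$\pi$ is a ranking of $S$. Conditionally on $(x,S)$, each pair in $S$ is ordered differently by $\pi$ and $\sigma_{W^\star}(x)$ with probability at most $\eta$.*

The learner knows $\eta$, but neither the design nor the law of $x$. A hypothesis $f$ maps $(x,S)$ to a ranking of $S$. Its loss is
$$\operatorname{err}(f)=\mathbf E_{x,S}\big[\Delta_{\rm KT}\big(f(x,S),\,\sigma_{W^\star}(x)|_S\big)\big],$$
where $\Delta_{\rm KT}$ is the fraction of pairs on which two rankings disagree.

**The Quadratic Barrier.** The algorithm of [FKKT22] learns a separate halfspace with Massart noise for every pair of labels. A uniformly random subset contains a given pair with probability $\Theta(s^2/k^2)$. The algorithm therefore needs $\widetilde O(dk^2/(s^2\epsilon))$ examples, although $W^\star$ has only $dk$ entries.

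One can instead view a comparison as a labeled point $(e_i-e_j)\otimes x$ for one halfspace in $\mathbb R^{dk}$. These points lie on a union of low-dimensional subspaces, so the distribution-specific Massart learners [DKTZ20, ZSA20, ZL21] do not apply. The distribution-free learners [DGT19, CKMY20] guarantee error $\eta+\epsilon$ on the noisy labels, which does not make the hypothesis $\epsilon$-close to the ground truth.

### 1.2 Our Results

Write $\beta=1-2\eta$. The notation $\widetilde O$ hides powers of $\log(2dk/(\beta\epsilon\delta))$. Both algorithms below run in time $\operatorname{poly}(d,k,1/\epsilon,1/\beta,\log(1/\delta))$.

**Learning under Any Design.**

**Theorem 1** (Arbitrary Designs). *Let $\epsilon,\delta\in(0,1)$. There is an algorithm that, for every distribution of Definition 1, draws*
$$N=\widetilde O\Big(\frac{dk}{s\,\beta^5\epsilon^2}\Big)$$
*examples and, with probability at least $1-\delta$, outputs a hypothesis $f$ with $\operatorname{err}(f)\le\epsilon$.*

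For fixed $\epsilon$ and $\eta$, this is $\widetilde O(d)$ comparisons per label. If $s=2$, the pairs are uniform and $k$ is much larger than $d$, then most pairs never occur in the sample. We know of no earlier efficient algorithm in this noise model whose number of comparisons is nearly linear in $dk$, even for Gaussian features and uniform pairs.

**Learning under the Uniform Design.**

**Theorem 2** (Uniform Design). *Let $\epsilon,\delta\in(0,1)$, and suppose that $S$ in Definition 1 is a uniformly random $s$-subset. There is an algorithm that draws*
$$N=\widetilde O\Big(\frac{k}{s\,\beta^{8}}\Big(\frac d\epsilon+\frac1{\epsilon^3}\Big)\Big)$$
*examples and, with probability at least $1-\delta$, outputs a map $f$ from $\mathbb R^d$ to rankings of all $k$ labels with $\mathbf E_x[\Delta_{\rm KT}(f(x),\sigma_{W^\star}(x))]\le\epsilon$.*

**Theorem 3** (Lower Bound). *There is a constant $c>0$ such that, for all $d\ge2$, $2\le s\le k$, $\eta\in[0,1/2)$ and $\epsilon\le c$, the following holds. Any learner with expected loss at most $\epsilon$ on all instances with standard Gaussian features and the uniform design needs $N\ge c\,dk/(s\beta^2\epsilon)$ examples.*

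Thus, for fixed $\eta$, the uniform design and $d\ge\epsilon^{-2}$, the sample complexity is $\widetilde\Theta(dk/(s\epsilon))$ for every $s$, and it is attained in polynomial time. In this regime only the total number $Ns$ of ranked labels matters. A complete ranking is worth about $k$ comparisons in the worst case, and $s=k$ recovers the rate of [FKKT22] up to logarithms.

Theorem 1 has the optimal dependence on $d$, $k$ and $s$ up to logarithms, but it is a factor $1/\epsilon$ from the lower bound. Both learners are improper: they store a vector for each pair and sort labels by their number of wins.

### 1.3 Our Techniques

The main difficulty is scale. The distances $\|W^\star_i-W^\star_j\|$ may differ by arbitrary factors, and the data need not determine them. An algorithm that updates a matrix $W$ can make progress on distant pairs while learning nothing about close ones. We work directly with the unit normals $w_{ij}$ of the pairwise decision boundaries.

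**Learning under Any Design.** For a standard Gaussian $g$, the Chow identity gives
$$w_{ij}=\sqrt{\pi/2}\;\mathbf E_g\big[g\operatorname{sgn}(W_i^\star\cdot g-W_j^\star\cdot g)\big].$$
For each $g$, the signs describe a total order, and total orders can be predicted online with small regret [HKS12]. We draw many synthetic vectors $g$ and run one order predictor for each. No ranking at $g$ is ever observed. The predictors are trained jointly on real comparisons near the current boundaries.

Updates in a band are biased on pairs that are already accurate, and this bias can hide a few large errors. We remove it with a nonlinear variant of the identity that gives negligible weight to accurate pairs.

**Learning under the Uniform Design.** For a third label $l$, the normal $w_{ij}$ is a nonnegative combination of $w_{il}$ and $w_{lj}$. Substituting current estimates for these two vectors splits $w_{ij}$ into two parts. The first has only scalar unknowns, so learning it costs no factor of $d$. The second is proportional to the current error. We average over $l$ so that both parts have small factorization norms for every $W^\star$. This lets us halve the error repeatedly.

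### 1.4 Related Work

**Robust Supervised Learning.** Restricting to a band around the current boundary goes back to [BBZ07]. Our band update, and the use of a regret bound to control its correlation with the target, follow [ZSA20, ZL21]. Stationary points of smoothed objectives were used for a single Massart halfspace in [DKTZ20]. Recent work on robust multiclass classification [DIM26] concerns a different kind of feedback, the top label among all $k$.

**Label Ranking.** The closest work is [FKKT22]. Learning pair by pair is the standard approach [HFCB08]. Incomplete rankings are treated with nonparametric scores in [FKP21] and without features in [FKS21]. Low-rank preferences can be learned from few comparisons when the noise follows a parametric choice model [NOTX18], which we do not assume.

**Ranking without Features.** Noisy sorting from sparse comparisons is studied in [MMV13, MWR18]. Refining an order among labels of similar estimated rank appears in [BM08, MWR18]. Our online subroutine is that of Hazan, Kale and Shalev-Shwartz [HKS12]. It can process a whole matching per round despite correlations, a property of matchings familiar from lower bounds for locally decodable codes [KdW04].

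## 2 Notation and Preliminaries

**General Notation.** We write $\lesssim$ for inequality up to a universal constant, and set $\operatorname{sgn}0=0$ and $L=\lceil\log_2(2k)\rceil$. For unit vectors $u,u'$, let $P_u=I-uu^\top$ and $\rho(u,u')=\|P_uu'\|$. This is the sine of their angle, and it is a metric on lines. Convex subproblems are solved to sufficient precision, as in [HKS12]. The lemmas of this section are proved in Appendix A.

**Comparisons.** For an ordered pair $e=(i,j)$ of distinct labels, let
$$w_e=\frac{W_i^\star-W_j^\star}{\|W_i^\star-W_j^\star\|},\qquad\text{and set } w_{ii}=0.$$
From each example we draw a uniformly random set $M$ of $m=\lfloor s/2\rfloor$ disjoint ordered pairs in $S$. For $e=(i,j)\in M$, set $y_e=1$ if $\pi$ puts $i$ above $j$, and $y_e=-1$ otherwise. Thus $N$ examples give $n=Nm$ comparisons. In each comparison, $e$ has the same law $\mu$, is independent of $x$, and satisfies
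$$\operatorname{sgn}(w_e\cdot x)\,\mathbf E[y_e\mid x,e]\ge\beta .$$

**Lemma 1** (Bands). *Fix a pair $e$, unit vectors $u,u'$ and $b\in(0,1]$. Let $\xi(u,b)=y_e\mathbf 1\{|u\cdot x|\le b\}P_ux$. Conditionally on $e$:*

1. *$\Pr[\operatorname{sgn}(u\cdot x)\ne\operatorname{sgn}(u'\cdot x)]=\Theta(\|u-u'\|)$.*
2. *$\mathbf E(a\cdot\xi)^2\lesssim b\|a\|^2$ for every vector $a$. In particular, $\mathbf E\|\xi\|^2\lesssim db$.*
3. *$\mathbf E[\xi\cdot w_e]\ge c_1\beta b\,\rho(u,w_e)-c_2b^2$, for universal constants $c_1,c_2>0$.*

**Fields.** A *field* $v$ assigns a unit vector $v_e$ to every ordered pair, with $v_{ii}=0$. Its error is $\operatorname{dist}(v)=\mathbf E_{e\sim\mu}\|v_e-w_e\|$. It is *antisymmetric* if $v_{ji}=-v_{ij}$. In that case the signs of $v_{ij}\cdot x$ define a tournament, and the *Borda ranking* of $S$ sorts $S$ by the number of wins inside $S$. Ties are broken arbitrarily.

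**Lemma 2** (Rounding and Confidence).

1. *Let $\hat r_i$ and $r_i$ count the labels of $S$ below $i$ in the Borda ranking and in the true ranking. Then $\sum_i|\hat r_i-r_i|$ is at most four times the number of wrong edges of the tournament. The Borda hypothesis has loss $O(\operatorname{dist}(v))$.*
2. *Suppose that a procedure returns a field with $\mathbf E\operatorname{dist}(v)\le\epsilon$. From $O(\log(2/\delta))$ independent runs, one can compute an antisymmetric field with error at most $240\epsilon$ with probability $1-\delta$.*

**Factorization Norms.** For a real $k\times k$ matrix $Z$, let $\gamma(Z)$ be the minimum of $\max_i\|a_i\|\max_j\|b_j\|$ over factorizations $Z_{ij}=a_i\cdot b_j$. This is a norm. It is submultiplicative under the entrywise product $\circ$, by tensoring the factors. It is at most $1$ on positive semidefinite (PSD) matrices with unit diagonal.

For an array with entries $Z_{ij}\in\mathbb R^p$, let $\|Z\|_*$ be the nuclear norm of the corresponding $pk\times k$ matrix. It equals the minimum of $(\sum_i\|A_i\|_F^2\sum_j\|b_j\|^2)^{1/2}$ over factorizations $Z_{ij}=A_ib_j$.

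**Lemma 3** (Orders; cf. [HKS12]). *For any reals $f_i,f'_j$ with $i,j\in[k]$, the matrix $(\operatorname{sgn}(f_i-f'_j))_{ij}$ has $\gamma\le L$.*

**Online Prediction.** In round $r\le N$, a predictor displays a $k\times k$ array $Y_r$ with entries in $\mathbb R^p$. It then receives coefficients $c_{r,e}\in\mathbb R^p$, with at most one nonzero coefficient in each row and each column. Its regret against $Z$ is
$$\operatorname{Reg}(Z)=\sum_r\sum_ec_{r,e}\cdot(Z_e-Y_{r,e}).$$

**Lemma 4** (Predictors; from [HKS12]). *There are polynomial-time predictors with the following guarantees.*

1. *(Scalar.) Let $p=1$. Given $\Gamma,\nu>0$, every $Z$ with $\gamma(Z)\le\Gamma$ has $\operatorname{Reg}(Z)\lesssim\Gamma(kL/\nu+\nu\sum_{r,e}c_{r,e}^2)$. Hence, if $\mathbf E\sum_{r,e}c_{r,e}^2\le V$ on average over several copies, the choice $\nu=\sqrt{kL/V}$ gives average expected regret $O(\Gamma\sqrt{kLV})$.*
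2. *(Vector.) Let $\tau,V$ be given. Suppose that in each round, conditionally on the past, the sum of $\|c_{r,e}\|^2$ over any one row or column has expectation at most $V$. Then every fixed $Z$ with $\|Z\|_*\le\tau$ has $\mathbf E\operatorname{Reg}(Z)\lesssim\tau\sqrt{NV\log(2pk)}$.*

Neither part assumes independence within a round.

**Synthetic Features.** Fix $\zeta=(\beta\epsilon/(2dk))^{C}$ for a large constant $C$. We draw a set $G$ of independent standard Gaussian vectors and write $\widehat{\mathbf E}$ for the average over $g\in G$. Let $O^g_e=\operatorname{sgn}(w_e\cdot g)$. Lemma 3 gives $\gamma(O^g)\le L$. For $t\in(0,1]$, define
$$\psi_t(z)=\max\big\{0,\,1-\big||z|/t-2\big|\big\},\qquad \chi_t(\rho)=\sqrt{2/\pi}\,\mathbf E_{z\sim\mathcal N(0,1)}\psi_t(\rho z).$$
The function $\psi_t$ vanishes on $[-t,t]$ and is at least $1/2$ when $3t/2\le|z|\le5t/2$.

**Lemma 5** (Synthetic Features). *With $|G|=\operatorname{poly}(d,k,1/\zeta,\log(1/\delta))$, the following hold with probability $1-\delta/2$, for all pairs $e$, all dyadic $t\in[\zeta,1]$, and all unit vectors $u,u',a$ with $a\perp u$:*

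1. *$\big\|\widehat{\mathbf E}[O_e^g\,\psi_t(u\cdot g)P_ug]-\chi_t(\rho(u,w_e))P_uw_e\big\|\le\zeta$.*
2. *$\widehat{\mathbf E}[\psi_t(u\cdot g)(a\cdot g)^2]\le2t$.*
3. *$\|\sqrt{\pi/2}\,\widehat{\mathbf E}[O^g_eg]-w_e\|\le\zeta$ and $\widehat{\mathbf E}[gg^\top]\preceq2I$.*
4. *$\widehat{\mathbf E}\,\mathbf 1\{\operatorname{sgn}(u\cdot g)\ne\operatorname{sgn}(u'\cdot g)\}\le\angle(u,u')/\pi+\zeta$.*

We condition on this event, and on the almost sure event that no $w_e\cdot g$ is zero. Every subroutine below uses fresh examples.

## 3 Learning under Any Design: Theorem 1

We first learn the line spanned by each $w_e$ and then orient it.

### 3.1 Learning the Lines

---

**Algorithm 1** `Lines`, at scale $t$

Set $\Lambda=2\sqrt{\ln(1/\zeta)}$ and $b=c_0\beta t/\Lambda$, for a small constant $c_0$. Start a scalar predictor $Y^g$ with $\Gamma=L$ for each $g\in G$. In each of $N$ rounds:

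1. For every pair $e$, find a unit vector $u_e$ such that
$$\big\|\widehat{\mathbf E}[Y_e^g\,\psi_t(u_e\cdot g)P_{u_e}g]\big\|\le\zeta.\tag{1}$$
2. Draw an example. For $e\in M$, let $\xi_e=\xi(u_e,b)$, and give $Y^g$ the coefficient $c^g_e=\psi_t(u_e\cdot g)(\xi_e\cdot g)$.

Output the field $u$ of a uniformly random round.

---

Step 1 is efficient. Let $\Psi(z)=\int_0^z\psi_t$. The vector in (1) is the gradient on the unit sphere of $u\mapsto\widehat{\mathbf E}[Y^g_e\Psi(u\cdot g)]$. This function, its gradient and the Lipschitz constant of its gradient are polynomially bounded. Gradient ascent on the sphere therefore reaches (1) in polynomially many steps [BAC19]. Any approximate stationary point suffices.

**Lemma 6** (One Scale). *For dyadic $t\in[\zeta,1]$, the output of Algorithm 1 satisfies*
$$t\cdot\Pr[\rho(u_e,w_e)\ge t]\lesssim\sqrt{\frac{dkL^3\Lambda}{\beta^3n}}+\frac{\zeta\sqrt d}{\beta b},$$
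*where the probability is over the run and $e\sim\mu$.*

*Proof.* Write $\rho_e=\rho(u_e,w_e)$. Since $\xi_e\perp u_e$, condition (1) and Lemma 5(1,2) give
$$\widehat{\mathbf E}[c^g_eY^g_e]\le\zeta\|\xi_e\|,\qquad
\widehat{\mathbf E}[c^g_eO^g_e]\ge\chi_t(\rho_e)\,\xi_e\cdot w_e-\zeta\|\xi_e\|,\qquad
\widehat{\mathbf E}(c^g_e)^2\le2t\|\xi_e\|^2.$$
Apply Lemma 4(1) with comparators $O^g$ and $V=O(ntdb)$, and divide by $n$. Each $u_e$ is fixed before the example is drawn, so Lemma 1(3) yields
$$\mathbf E\big[\chi_t(\rho_e)(c_1\beta b\rho_e-c_2b^2)\big]\lesssim\sqrt{kL^3tdb/n}+\zeta\sqrt d.\tag{2}$$
We bound the integrand from below in three ranges.

- If $\rho_e<t/\Lambda$, then $\chi_t(\rho_e)\le\Pr[|z|>\Lambda]\le2\zeta^2$. The integrand is at least $-O(\zeta)$.
- If $\rho_e\ge t/\Lambda$, the choice of $c_0$ makes the bracket at least $c_1\beta b\rho_e/2$. The integrand is nonnegative.
- If moreover $\rho_e\ge t$, then $\chi_t(\rho_e)\gtrsim t/\rho_e$. The integrand is $\Omega(\beta bt)$.

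Substitute these bounds in (2), divide by $\beta b$, and use $t/b=\Lambda/(c_0\beta)$. $\square$

**Combining the Scales.** Let $\epsilon'=c\beta\epsilon$ for a small constant $c$. Run Algorithm 1 at the scales $t=1,1/2,\dots,t_0$, where $t_0\in(\epsilon'/2,\epsilon']$, and call the outputs $u^t$. We combine them by Lepski's rule [Lep91]. For each $e$, take the smallest $t$ such that $\rho(u_e^t,u_e^{t'})\le2t'$ for all scales $t'\ge t$, and set $u_e=u^t_e$.

Let $t_e$ be the smallest scale such that $\rho(u^{t'}_e,w_e)\le t'$ for all $t'\ge t_e$. It exists because $\rho\le1$. The scale $t_e$ passes the test, so the chosen scale is at most $t_e$. The triangle inequality gives $\rho(u_e,w_e)\le3t_e$. By minimality,
$$t_e\le t_0+2\sum_tt\,\mathbf 1\{\rho(u^t_e,w_e)>t\}.$$
The last term of Lemma 6 is negligible by the choice of $\zeta$. Hence $n=\widetilde O(dk/(\beta^3\epsilon'^2))$ comparisons per scale ensure
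$$\mathbf E\,\rho(u_e,w_e)\lesssim\epsilon'.\tag{3}$$

### 3.2 Orienting the Lines

The next lemma also chooses among several candidate lines, which Section 4 will need.

**Lemma 7** (Orientation and Selection). *Let $u^1,\dots,u^J$ be given fields. Let $\ell:[k]\to[J]$ be unknown, and put $\ell(e)=\max\{\ell(i),\ell(j)\}$ for $e=(i,j)$. From $n$ comparisons, one can efficiently compute a field $v$ with*
$$\beta\,\mathbf E\operatorname{dist}(v)\lesssim\mathbf E_{e\sim\mu}\,\rho(u_e^{\ell(e)},w_e)+J\sqrt{kL^3/n}+\zeta.$$

*Proof.* Run a scalar predictor $Y^{a,g}$ with $\Gamma=2L$ for each $a\in[J]$ and $g\in G$. Define $q_e,p_e\in\mathbb R^J$ by
$$q_e^a=\sqrt{\pi/2}\,\widehat{\mathbf E}[(u_e^a\cdot g)Y_e^{a,g}],\qquad p_e=\frac{q_e}{\max\{1,\|q_e\|_1\}}.$$
For an observed comparison $(e,x,y_e)$, let $z^a=y_e\operatorname{sgn}(u^a_e\cdot x)$ and
$$F(q)=z\cdot q-\max\{0,\|q\|_1-1\}.$$
The function $F$ is concave and $2$-Lipschitz in $\ell_1$, and $F(q_e)\le z\cdot p_e$. Take a supergradient $\partial F$ at $q_e$, and give $Y^{a,g}$ the coefficient $\sqrt{\pi/2}\,(\partial F)^a(u_e^a\cdot g)$. Its mean square over $G$ is $O(1)$.

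Use the comparator $\mathbf 1\{\ell(e)=a\}O^g_e$. The indicator is a difference of two rank-one $0/1$ matrices, so the comparator has $\gamma\le2L$. Let $q^\star_e$ be the vector of scores that these comparators produce. Let $p^\star_e$ be the basis vector of index $\ell(e)$, multiplied by a sign $o$ with $o\,u_e^{\ell(e)}\cdot w_e\ge0$. Write $\rho_e=\rho(u_e^{\ell(e)},w_e)$. By Lemma 5(3), $\|q_e^\star-p^\star_e\|_1\le\rho_e+\zeta$. Concavity and Lemma 4(1) give, for a uniformly random round,
$$\mathbf E[z\cdot p^\star_e-z\cdot p_e]\lesssim\mathbf E\rho_e+\zeta+J\sqrt{kL^3/n}.\tag{4}$$

Using that round, set $v_e=\operatorname{sgn}(p_e^a)u_e^a$ with probability $|p_e^a|$. With the remaining probability, set $v_e=\pm u^1_e$ with a fair sign. Define $\operatorname{cor}_e(v)=\mathbf E[y_e\operatorname{sgn}(v\cdot x)\mid e]$. Then
$$\mathbf E\operatorname{cor}_e(v_e)=\mathbf E[z\cdot p_e],\qquad \mathbf E\operatorname{cor}_e(o\,u_e^{\ell(e)})=\mathbf E[z\cdot p_e^\star].$$
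For every unit vector $v$, the noise condition and Lemma 1(1) imply
$$\beta\|v-w_e\|\lesssim\operatorname{cor}_e(w_e)-\operatorname{cor}_e(v)\lesssim\|v-w_e\|.$$
Apply the left inequality to $v_e$ and the right one to $o\,u_e^{\ell(e)}$, which is within $\sqrt2\rho_e$ of $w_e$. Together with (4), this proves the lemma. $\square$

*Proof of Theorem 1.* Apply Lemma 7 with $J=1$ to the field in (3). A total of $\widetilde O(dk/(\beta^5\epsilon^2))$ comparisons makes $\mathbf E\operatorname{dist}(v)$ a sufficiently small multiple of $\epsilon$. Each example supplies $m\ge s/3$ comparisons. Lemma 2 finishes the proof. $\square$

## 4 Learning under the Uniform Design: Theorem 2

Here $\mu$ is uniform on ordered pairs. The theorem follows from one halving step. In this section $\epsilon$ denotes the current error bound, while $\zeta$ stays fixed at its value for the final accuracy.

**Lemma 8** (Halving). *Suppose that we are given $\epsilon\le2$ and an antisymmetric field $v$ with $\operatorname{dist}(v)\le\epsilon$. From $\widetilde O(k\beta^{-8}(d/\epsilon+1/\epsilon^3))$ comparisons, one can efficiently compute a field $v'$ with $\mathbf E\operatorname{dist}(v')\le\epsilon/480$.*

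*Proof of Theorem 2.* Every field has error at most $2$. Lemmas 8 and 2(2) halve the error with high probability. Repeat logarithmically many times, take a union bound, and output the Borda ranking of $[k]$. Lemma 2(1), applied with $S=[k]$, bounds its loss. $\square$

**Roadmap of the Proof of Lemma 8.** We divide the pairs into *windows*, which the learner can compute, and *levels*, which it cannot. For each window and level, we write a positive multiple of the target in a form that the predictors of Lemma 4 learn cheaply. Lemma 7 then chooses the level.

### 4.1 Windows and Levels

For $g\in G$, let $\hat r_i(g)$ and $r_i(g)$ be the positions of $i$ in the Borda ranking and the true ranking of $[k]$ at the feature vector $g$. For $i\ne j$, define
$$\widehat D_{ij}=\tfrac1k\widehat{\mathbf E}|\hat r_i-\hat r_j|,\qquad D_{ij}=\tfrac1k\widehat{\mathbf E}|r_i-r_j|,$$
and set $\widehat D_{ii}=D_{ii}=1/k$. Both functions take values in $[1/k,1]$ and obey the triangle inequality. For every $i$ and $a>0$,
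$$|\{j:D_{ij}\le a\}|\le9ak,\qquad|\{j:\widehat D_{ij}\le a\}|\le9ak.\tag{5}$$
Indeed, each such $j\ne i$ is within $2ak$ positions of $i$ for at least half of $G$. For a given $g$, at most $4ak$ other labels are that close. Finally, $i$ itself is counted only when $ak\ge1$.

Let $\mathcal A=\{1,\frac12,\frac14,\dots\}\cap[1/k,1]$, so that $|\mathcal A|\le L$. The windows
$$E_\alpha=\{e:\alpha/2<\widehat D_e\le\alpha\},\qquad\alpha\in\mathcal A,$$
partition the pairs.

Put $\Delta_{il}=w_{il}-v_{il}$, and define the error of label $i$ by
$$\omega_i=\frac1k\sum_l\|\Delta_{il}\|+\frac1k\widehat{\mathbf E}|\hat r_i-r_i|\le3.$$
Lemmas 2(1) and 5(4) give $\frac1k\sum_i\omega_i\lesssim\epsilon$. Also $\widehat D_{ij}\le D_{ij}+\omega_i+\omega_j$.

The levels are $\epsilon,2\epsilon,\dots,2^{J-1}\epsilon$, ending at the first value that is at least $3$. The level of a label $i$ is the smallest level $h\ge\omega_i$. The level of a pair is the larger of the levels of its labels. By Markov's inequality, the set $I_h$ of labels of level $h$ has size $O(\epsilon k/h)$. With (5), this gives
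$$\mu\{e\text{ of level }h:\ \widehat D_e\le a\text{ or }D_e\le a\}\lesssim a\epsilon/h.\tag{6}$$

### 4.2 Decomposition through Pivots

Fix a label $l$, called the pivot, and let $p_i=\|W^\star_i-W^\star_l\|$. For $i\ne j$, define
$$\kappa^l_{ij}=\frac{\|W^\star_i-W^\star_j\|}{p_i+p_j}\in(0,1],\qquad\lambda^l_{ij}=\frac{p_i}{p_i+p_j}.$$
Set $\kappa^l_{ii}=0$, $\lambda^l_{ii}=1/2$ and $\kappa=\frac1k\sum_l\kappa^l$. Splitting $W_i^\star-W_j^\star$ at $W_l^\star$ gives
$$\kappa^l_{ij}w_{ij}=\lambda^l_{ij}w_{il}-\lambda^l_{ji}w_{jl}.\tag{7}$$

**Claim 1.** *We have $\gamma(\lambda^l)\le L$. The matrix $(1-\kappa_{ij})_{ij}$ is PSD with unit diagonal. For $i\ne j$, $D_{ij}\le\kappa_{ij}$.*

*Proof.* For $z$ uniform on $[0,1]$,
$$2\lambda^l_{ij}=1+\mathbf E_z\operatorname{sgn}((1-z)p_i-zp_j).$$
Lemma 3 gives the first statement.

For $i,j\ne l$, the entry $1-\kappa^l_{ij}$ is the product of
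$$p_i+p_j-\|W_i^\star-W_j^\star\|\qquad\text{and}\qquad\frac1{p_i+p_j}=\int_0^\infty e^{-zp_i}e^{-zp_j}\,dz.$$
The first kernel is PSD because Euclidean distance is of negative type [Sch38]. The second is PSD by its integral form, and hence so is their product. Row $l$ of $1-\kappa^l$ vanishes off the diagonal. Averaging over $l$ proves the second statement.

For $l\notin\{i,j\}$, let $\theta_l$ be the angle between $w_{il}$ and $w_{jl}$. By Lemma 5(4), $l$ is ranked between $i$ and $j$ for at most a fraction $\theta_l/\pi+\zeta$ of $G$. The law of cosines gives $\kappa^l_{ij}\ge\sin(\theta_l/2)\ge\theta_l/\pi$. Since $\kappa^i_{ij}=\kappa^j_{ij}=1$ and $k\zeta\le1$,
$$kD_{ij}\le1+\sum_{l\ne i,j}(\kappa^l_{ij}+\zeta)\le k\kappa_{ij}.\qquad\square$$

Fix a level $h$. We allow a pivot to have a large error only if it is close in $D$. For $a\in\mathcal A$, let
$$N_{l,a}=\{i:D_{il}\le a,\ \|\Delta_{il}\|\le16Lh/a\},\qquad\Omega^l_{ij}=\sum_{a\in\mathcal A}\mathbf 1\{i,j\in N_{l,a}\}.$$
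Then $0\le\Omega^l_{ij}\le L$ and $\gamma(\Omega^l)\le L$. Put $\kappa'_{ij}=\frac1k\sum_l\Omega^l_{ij}\kappa^l_{ij}$, so that $\kappa'_{ij}\le L\kappa_{ij}$.

**Claim 2.** *If $i\ne j$ and $\omega_i,\omega_j\le h$, then $\kappa'_{ij}\ge\kappa_{ij}/(6L)$.*

*Proof.* Rescale $W^\star$ so that $\|W_i^\star-W_j^\star\|=1$. Let $f(r)$ be the fraction of rows within distance $r$ of $W_i^\star$. Let $A=\max_{r\ge1}f(r)/r$, attained at $r_0$, and let $f_0=f(r_0)=Ar_0$. Note that $A\ge2/k$.

Suppose that $r\ge1$ and $\|W_i^\star-W_{j'}^\star\|\le r$. Then $\kappa^l_{ij'}\le\min\{1,r/\|W_i^\star-W_l^\star\|\}$ for all $l$, so
$$\kappa_{ij'}\le\int_0^1f(r/z)\,dz\le\int_0^1\min\{1,Ar/z\}\,dz\le Ar(1+\ln k)\le LAr.$$
In particular, $\kappa_{ij}\le LA$. By Claim 1, every $l$ in the ball of radius $r_0$ around $W_i^\star$ has $D_{il}\le Lf_0$. Since $j$ lies in this ball, also $D_{jl}\le2Lf_0$.

Let $a$ be the smallest element of $\mathcal A$ that is at least $\min\{1,2Lf_0\}$. Then $a\le4Lf_0$. By Markov's inequality, at most a fraction $a/(16L)\le f_0/4$ of all labels $l$ have $\|\Delta_{il}\|>16Lh/a$. The same holds for $j$. Thus at least $f_0k/2$ pivots in the ball satisfy $i,j\in N_{l,a}$. Each has $\kappa^l_{ij}\ge1/(3r_0)$, and therefore $\kappa'_{ij}\ge f_0/(6r_0)=A/6$. $\square$

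**Lemma 9** (Pivot Decomposition). *For each level $h$ and integer $Q\ge1$, there are real matrices $T,F^1,\dots,F^k$ and an array $R$ with entries in $\mathbb R^d$ such that*
$$T_{ij}w_{ij}=Z_{ij}-Z_{ji},\qquad\text{where}\quad Z_{ij}=\frac1k\sum_lF^l_{ij}v_{il}+R_{ij}.\tag{8}$$
*They satisfy:*

1. *$0\le T_e\le L$, and $T_e=0$ unless $e$ has level $h$.*
2. *$T_e\ge1/(12L)$ if $e$ has level $h$ and $D_e\ge1/Q$.*
3. *$\gamma(F^l)\le2QL^2$ and $\|R\|_*\lesssim QL^3k\sqrt{\epsilon h}$.*

*Proof.* Let $B_{ij}$ indicate that the larger of the levels of $i$ and $j$ is $h$. This matrix is the indicator of two disjoint rectangles, each with $I_h$ as one side. Hence $\gamma(B)\le2$.

Let $H_{ij}=\sum_{q=0}^{Q-1}(1-\kappa_{ij})^q$. Claim 1 gives $\gamma(H)\le Q$. The product $H_e\kappa_e=1-(1-\kappa_e)^Q$ lies in $[0,1]$, and it is at least $1/2$ when $\kappa_e\ge1/Q$. Define
$$T=B\circ H\circ\kappa',\qquad F^l=B\circ H\circ\Omega^l\circ\lambda^l,\qquad R_{ij}=\frac1k\sum_lF^l_{ij}\Delta_{il}.$$
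Multiply (7) by the symmetric factor $B_{ij}H_{ij}\Omega^l_{ij}$ and average over $l$. This gives (8). Items 1 and 2, and the bound on $\gamma(F^l)$, follow from Claims 1 and 2.

It remains to bound $\|R\|_*$. Expand $\Omega^l$ over $a\in\mathcal A$, and expand $B$ into its two rectangles. Each resulting array has entries $(H\circ\lambda^l)_{ij}\Delta_{il}$ on a rectangle and vanishes elsewhere. On that rectangle, $\|\Delta_{il}\|\le16Lh/a$. Its area is at most
$$|N_{l,a}|\cdot|N_{l,a}\cap I_h|\le9ak\,|N_{l,a}\cap I_h|.$$
Since $\gamma(H\circ\lambda^l)\le QL$, the array has nuclear norm at most
$$QL\cdot\frac{16Lh}{a}\sqrt{9ak\,|N_{l,a}\cap I_h|}.$$
By (5), each label belongs to $N_{l,a}$ for at most $9ak$ pivots $l$. So the average of $|N_{l,a}\cap I_h|$ over $l$ is at most $9a|I_h|$. Jensen's inequality bounds the average nuclear norm by $O(QL^2h\sqrt{k|I_h|})$. Sum over $a$ and the two rectangles, and use $|I_h|\lesssim\epsilon k/h$. $\square$

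### 4.3 The Halving Step

Let $\iota=c\beta/(JL^3)$, for a small constant $c$.

---

**Algorithm 2** `Refine`, at level $h$ and window $\alpha$

If $\alpha\le\iota h$, output arbitrary unit vectors on $E_\alpha$. Otherwise, set $b=\beta\iota h/\alpha$ and $Q=\lceil6/(\iota\alpha)\rceil$. Start scalar predictors $Y^1,\dots,Y^k$ and a vector predictor $Y$, with the norm bounds of Lemma 9(3). In each of $N$ rounds:

1. Let $\widehat Z_{ij}=\frac1k\sum_lY^l_{ij}v_{il}+Y_{ij}$. Let $u_{ij}$ be the unit vector along $\widehat Z_{ij}-\widehat Z_{ji}$, or any unit vector if this difference is zero.
2. Draw an example. For $e=(i,j)\in M\cap E_\alpha$, let $\xi_e=\xi(u_e,b)$. Give $Y$ the coefficients $\xi_e$ at $(i,j)$ and $-\xi_e$ at $(j,i)$. Give $Y^l$ the coefficients $\xi_e\cdot v_{il}$ at $(i,j)$ and $-\xi_e\cdot v_{jl}$ at $(j,i)$.

Output $(u_e)_{e\in E_\alpha}$ from a uniformly random round.

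---

*Proof of Lemma 8.* Let $E_{\alpha,h}$ be the set of pairs of level $h$ in $E_\alpha$, and write $\rho_e=\rho(u_e,w_e)$. We first show that, with the stated number of comparisons,
$$\mathbf E[\mathbf 1\{e\in E_{\alpha,h}\}\rho_e]\lesssim L^2\iota\epsilon.\tag{9}$$
If $\alpha\le\iota h$, this follows from (6). So assume $\alpha>\iota h$, which gives $b\le1$.

**Step 1: Regret.** By (5), each label lies in $O(\alpha k)$ pairs of $E_\alpha$. By Lemma 1(2), the scalar predictors may take $V=O(n\alpha b)$, and the vector predictor may take $V=O(m\alpha db/k)$.

Use the comparators $F^l$ and $R$ of Lemma 9. By (8), the average scalar regret plus the vector regret is the sum, over all rounds and all $e=(i,j)\in M\cap E_\alpha$, of
$$\xi_e\cdot\big(T_ew_e-(\widehat Z_{ij}-\widehat Z_{ji})\big)=T_e\,\xi_e\cdot w_e.$$
The equality holds because $\xi_e\perp u_e$. Lemmas 4 and 1(3) now give
$$\mathbf E\big[\mathbf 1\{e\in E_\alpha\}T_e(c_1\beta b\rho_e-c_2b^2)\big]\le\widetilde O\Big(Q\sqrt{k\alpha b(1+d\epsilon h)/n}\Big).$$
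By Lemma 9(1) and (6), $\mathbf E[\mathbf 1\{e\in E_\alpha\}T_e]\lesssim L\alpha\epsilon/h$. Dividing by $\beta b$ and substituting $b$ and $Q$, we obtain
$$\mathbf E[\mathbf 1\{e\in E_\alpha\}T_e\rho_e]\lesssim L\iota\epsilon+\widetilde O\bigg(\sqrt{\frac{k(1/h+d\epsilon)}{n\beta^3\iota^3}}\bigg).\tag{10}$$
Since $h\ge\epsilon$, the last term is at most $\iota\epsilon$ for
$$n=\widetilde O\big(k\beta^{-3}\iota^{-5}(d/\epsilon+1/\epsilon^3)\big).$$

**Step 2: Removing the Weights.** By (6), the pairs of level $h$ with $D_e<\iota h$ have mass $O(\iota\epsilon)$. Every other pair of $E_{\alpha,h}$ satisfies
$$\alpha/2<\widehat D_e\le D_e+2h\le3D_e/\iota.$$
Hence $D_e\ge1/Q$, and Lemma 9(2) gives $T_e\ge1/(12L)$. Thus (10) implies (9).

**Step 3: Choosing the Level.** Run Algorithm 2 for every $h$ and $\alpha$. For each $h$, join the outputs on all windows into a field $u^h$. By (9), the candidate that matches the level of $e$ has expected line error $O(JL^3\iota\epsilon)=O(c\beta\epsilon)$. Apply Lemma 7 to these $J$ fields with $\widetilde O(k/(\beta\epsilon)^2)$ comparisons. For small enough $c$, its output has expected error at most $\epsilon/480$. $\square$

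**Conclusion.** Under the assumptions of Definition 1, a number of comparisons nearly linear in $dk$ suffices for efficient linear label ranking. Three questions remain: whether the term $k/(s\epsilon^3)$ can be removed from Theorem 2, whether a $1/\epsilon$ rate is efficiently attainable for every design, and whether the learners can be made proper.

## A Proofs for Section 2

### A.1 The Proof of Lemma 1

We use the following fact [LV07, KLT09]. There are universal $c,C>0$ such that every two-dimensional orthogonal marginal of an isotropic log-concave distribution has density at most $Ce^{-c\|z\|}$ everywhere, and at least $c$ on $[-c,c]^2$.

Item 1 follows by integrating over the double wedge where the signs differ. Item 2 follows by integrating over the band in a plane that contains $u$ and $P_ua$. For Item 3, the noise condition gives
$$\mathbf E[\xi\cdot w_e]\ge\beta\,\mathbf E\big[|w_e\cdot x|\mathbf 1\{|u\cdot x|\le b\}\big]-b\Pr[|u\cdot x|\le b].$$
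The last term is $O(b^2)$. In suitable orthonormal coordinates, $z_1=u\cdot x$ and $w_e\cdot x=(u\cdot w_e)z_1+\rho(u,w_e)z_2$. For every real $a$ and $\rho\ge0$, we have $\int_{-c}^c|a+\rho z_2|\,dz_2\ge c^2\rho$. Integrating over $|z_1|\le\min\{b,c\}$ proves the claim. $\square$

### A.2 The Proof of Lemma 2

For Item 1 we follow [CFR06]. Let $t_i$ be the number of wins of $i$. Among all rankings, the sorted one minimizes $\sum_i|\hat r_i-t_i|$. Hence $\sum_i|\hat r_i-r_i|\le2\sum_i|t_i-r_i|$. Each wrong edge contributes at most $2$ to the last sum. The number of inversions between two rankings is at most $\sum_i|\hat r_i-r_i|$ [DG77]. Lemma 1(1) then bounds the loss.

For Item 2 we use the median trick of [NY83] on each pair. With probability $1-\delta$, at least $3/4$ of the $K$ runs have error at most $10\epsilon$. Call these runs good. For each $e$, choose the output vector that is the center of the smallest ball containing more than half of the $K$ outputs.

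Let $r_e$ be the smallest radius of a ball around $w_e$ that contains more than half of the outputs. The chosen ball has radius at most $2r_e$ and meets this ball, so its center is within $3r_e$ of $w_e$. At least $K/4$ good runs are at distance at least $r_e$ from $w_e$. Therefore $\mathbf E_\mu r_e\le40\epsilon$. Finally, keep the vectors for $i<j$ and extend antisymmetrically. Since $\mu$ is symmetric, this at most doubles the error. $\square$

### A.3 The Proof of Lemma 3

Replace the values by their ranks among the at most $2k$ distinct values, written with $L$ bits. The sign is the sum, over bit positions, of
$$\mathbf 1\{\text{the earlier bits agree}\}\,(z-z'),$$
where $z,z'$ are the current bits of the row and the column. The indicator is an inner product of basis vectors. Also $z-z'=(z,z-1)\cdot(1-z',z')$ is an inner product of unit vectors. Each of the $L$ terms thus has $\gamma\le1$. $\square$

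### A.4 The Proof of Lemma 4

We use the following result of [HKS12, Section 3]. Let $\mathcal K$ be a closed convex set of PSD matrices of order $K\ge4$ and trace at most $\bar\tau$ that contains $(\bar\tau/K)I$. Matrix multiplicative weights, with relative entropy projections onto $\mathcal K$, plays $X_r\in\mathcal K$. For symmetric matrices $C_r$ with $\nu\|C_r\|\le1$ and every $X\in\mathcal K$, it guarantees
$$\sum_r\langle C_r,X-X_r\rangle\le\frac{\bar\tau\ln K}{\nu}+\nu\sum_r\langle C_r^2,X_r\rangle.$$

Take $K=(p+1)k$, with $p$ coordinates for each row index and one for each column index. The prediction $Y_{r,ij}$ is the corresponding $p\times1$ block of $X_r$. A factorization $Z_{ij}=A_ib_j$ gives a Gram matrix $X$ whose blocks are $Z_{ij}$. For $e=(i,j)$, let $\operatorname{tr}_eX$ be the trace of the diagonal block of row index $i$ plus the diagonal entry of column index $j$. Then $\|Z_e\|\le\operatorname{tr}_eX/2$, and likewise for $Y_r$.

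Discard every coefficient of norm greater than $1/\nu$. Each one costs at most $\nu\|c_{r,e}\|^2\operatorname{tr}_e(X+X_r)/2$. Place the remaining coefficients, and their transposes, in the blocks of $C_r$. No two share a row or a column. Hence $\nu\|C_r\|\le1$, and $C_r^2$ is block diagonal with blocks $c_{r,e}c_{r,e}^\top$ and $\|c_{r,e}\|^2$. It follows that
$$\operatorname{Reg}(Z)\le\frac{\bar\tau\ln K}{\nu}+\nu\sum_{r,e}\|c_{r,e}\|^2\operatorname{tr}_e(X+X_r).$$

For Item 1, let $\mathcal K$ consist of the PSD matrices with diagonal at most $\Gamma$. Then $\bar\tau=2k\Gamma$ and $\operatorname{tr}_e(X+X_r)\le4\Gamma$.

For Item 2, let $\mathcal K$ consist of the PSD matrices with trace at most $\bar\tau=2\tau$. Since $X_r$ is determined by the past, the last sum has expectation at most $4\tau NV$. Optimizing $\nu$ completes the proof. $\square$

### A.5 The Proof of Lemma 5

We first compute the Gaussian expectations. Write $w_e=\cos\theta\,u+\rho a$, where $a\perp u$ is a unit vector and $\rho=\sin\theta$. If $\rho=0$, the expectation in Item 1 vanishes, as does $P_uw_e$. Otherwise, only its component along $a$ survives. Let $\phi$ be the standard normal density. Conditioning on $z=u\cdot g$, that component is
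$$\int\psi_t(z)\,\phi(z)\,2\phi(z\cos\theta/\rho)\,dz=\sqrt{2/\pi}\int\psi_t(z)\,\phi(z/\rho)\,dz=\rho\,\chi_t(\rho).$$
The expectation in Item 2 is $\int\psi_t\phi\le t$. The expectations in Items 3 and 4 are $w_e$, $I$ and $\angle(u,u')/\pi$.

In Items 1–3, each coordinate of each summand has bounded subexponential norm. The summands and their expectations are also Lipschitz in $(u,a)$, with constants polynomial in $d$, $1/\zeta$ and $\max_{g\in G}\|g\|$. Bernstein's inequality and a union bound over the pairs, the scales and a net of the spheres give these items. Item 4 is uniform convergence for a class of VC dimension $O(d)$. $\square$

## B The Lower Bound: Theorem 3

**The Instance.** Write $x=(x_1,x')$ with $x'\in\mathbb R^{d'}$ and $d'=d-1$. Let $\theta\in(0,1]$. Draw $z_1,\dots,z_k$ independently and uniformly from $\{\pm1\}^{d'}$, and set
$$a_i=(1,\theta z_i/\sqrt{d'}),\qquad W_i^\star=K^{-i}a_i,\qquad o_i=\operatorname{sgn}(a_i\cdot x).$$
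For a sign vector $o$, let $\pi(o)$ list the positive labels by increasing index and then the negative labels by decreasing index. For $i<j$, this ranking puts $i$ above $j$ exactly when $o_i=1$. As $K\to\infty$, the probability that $\sigma_{W^\star}(x)=\pi(o)$ tends to $1$.

When these two rankings agree, flip each $o_i$ independently with probability $\eta$ to obtain $\tilde o$, and reveal $\pi(\tilde o)|_S$. Otherwise, reveal the true ranking of $S$. This satisfies Definition 1. For fixed $N$, the exceptional event affects the data and the loss by $o(1)$ as $K\to\infty$, so we ignore it. Giving the learner $(\tilde o_i)_{i\in S}$ in place of the ranking only helps it.

**The Information per Label.** Fix $i$ and $x$, and let $p=\Pr_{z_i}[o_i\ne\operatorname{sgn}x_1]$. Hoeffding's inequality gives
$$p\le\exp\big(-d'x_1^2/(2\theta^2\|x'\|^2)\big).$$
Integrating over $x_1$ shows that $\mathbf E_x\sqrt p\lesssim\theta\,\mathbf E\|x'\|/\sqrt{d'}\le\theta$.

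Given $x$, the mutual information between $z_i$ and $\tilde o_i$ is at most $8\beta^2\sqrt p$. To see this, consider two cases.

- If $\eta\ge1/4$, compare with the law of $\tilde o_i$ when $o_i=\operatorname{sgn}x_1$. This gives the bound $p\beta\ln\frac{1-\eta}\eta\le4p\beta^2$.
- If $\eta<1/4$, the information is at most the entropy of $o_i$, which is at most $2\sqrt p\le8\beta^2\sqrt p$.

Label $i$ belongs to $S$ with probability $s/k$, and the observations of the other labels are independent of $z_i$ and its noise. Hence
$$I(z_i;\text{data})\lesssim Ns\beta^2\theta/k.$$
This is at most $d'/4$ when $N\le c'dk/(s\beta^2\theta)$, for a small constant $c'$.

**The Error.** Let $\bar z_i$ be the posterior mean of $z_i$, and let $z_i'$ be an independent draw from the posterior. The coordinates of $z_i$ are independent, so Pinsker's inequality gives $\mathbf E\|\bar z_i\|^2\le2I(z_i;\text{data})\le d'/2$. Thus $\mathbf E\|z_i-z'_i\|^2\ge d'$. Since $\|z_i-z_i'\|\le2\sqrt{d'}$, it follows that $\mathbf E\|z_i-z'_i\|\ge\sqrt{d'}/2$.

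The halfspaces defined by $z_i$ and $z_i'$ therefore have expected disagreement $\Omega(\theta)$. They have the same law given the data. By the triangle inequality, every predictor of $o_i$ has expected error $\Omega(\theta)$.

For every $S$ and every pair $i<j$ in $S$, the learner's ordering of that pair is a predictor of $o_i$. Its expected loss is therefore $\Omega(\theta)$. Taking $\theta$ to be a large constant multiple of $\epsilon$ proves the theorem. $\square$
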